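# Measurement error removes spurious local minima: a sharp threshold for nonconvex spectral regularization in errors-in-variables matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regression with corrupted covariates is often fitted by adding a spectral penalty, such as SCAD or MCP, to a bias-corrected quadratic loss. This objective is unbounded below, so existing theory confines it to a nuclear norm ball. We study its local minimizers on the whole matrix space and find that measurement error removes the spurious ones. Suppose that the covariates are standard Gaussian, the additive errors have variance $\sigma_w^2$, and the penalty becomes constant at $b\lambda$, where $\lambda$ is a large constant multiple of the usual tuning level. If $b(b-2)\sigma_w^2>1$, then in high dimensions the objective has exactly one local minimizer. It attains the usual low-rank rate, and the proximal gradient method converges to it linearly without any projection. If $b(b-2)\sigma_w^2<1$, inconsistent local minimizers exist for wide matrices, so the threshold is sharp. The uniqueness result extends to general covariances and to missing data.

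## 1 Introduction

In matrix regression one estimates a low-rank matrix from noisy linear measurements. When the covariates are noisy or incomplete, least squares is biased. Loh and Wainwright [11] removed the bias by subtracting the error covariance from the sample Gram matrix. In high dimensions the corrected Gram matrix has negative eigenvalues, so the penalized loss is unbounded below and a side constraint is added.

Loh and Wainwright showed that in sparse regression all stationary points within the constraint are accurate [12], and gave conditions for uniqueness there [13]. Li and Wu [7, 8] proposed the matrix version, which combines the corrected loss, a nuclear norm constraint, and the SCAD [3] or MCP [21] penalty on the singular values. These works say nothing about local minimizers outside the constraint.

For clean covariates, uniqueness is known among sparse or low-rank local solutions [17, 22], and second-order conditions have been used to control local solutions [10]. Uniqueness on the whole space is false for SCAD and MCP. Adding a large full-rank element of the kernel of the design to an interpolating solution gives a local minimizer. Olsson, Carlsson and Gerosa [18] discuss such minimizers and change the penalty to suppress them. For the nuclear norm with clean covariates, McRae [14] bounded the rank of the solution, and McRae and Zhang [15] found the sharp restricted isometry threshold for the factored problem.

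The bias correction makes the loss strictly concave along that same kernel. We therefore ask: *does the correction destroy the spurious local minimizers created by the penalty, and how much measurement error does this take?* To our knowledge this question has not been considered. For isotropic covariates and errors with variances $\sigma_x^2$ and $\sigma_w^2$, the answer is governed by

$$b_*=\frac{1}{\sigma_w\big(\sqrt{\sigma_x^2+\sigma_w^2}-\sigma_w\big)}.\tag{1}$$

Let the penalty become constant at $b\lambda$. Our contributions are the following.

- First, in the statistical aspect, if $b>b_*$ then every local minimizer on the whole space has low rank and obeys an oracle inequality (Theorems 1 and 3). No restriction is placed on its norm, rank or objective value.
- Second, in the computational aspect, there is exactly one local minimizer, and the unprojected proximal gradient method started at zero converges to it linearly (Theorem 2).
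- Last, if $b<b_*$ and the matrix is wide, there are inconsistent local minimizers (Theorem 4).

For $\sigma_x=1$, the condition $b>b_*$ reads $b(b-2)\sigma_w^2>1$. For SCAD with the customary parameter $3.7$, the transition is at $\sigma_w\approx0.399$, and uniqueness holds on the noisier side.

Section 2 introduces the estimator and the regularity conditions. Section 3 contains the deterministic results. Section 4 treats the two error models and proves sharpness, and Section 5 concludes.

We close with some notation. Assume $d_1\le d_2$ and put $M=d_1d_2$. The singular values of $\Theta\in\mathbb R^{d_1\times d_2}$ are $s_1(\Theta)\ge s_2(\Theta)\ge\cdots$, with $s_j=0$ for $j>d_1$. The trace inner product is $\langle\cdot,\cdot\rangle$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$, and $\|\cdot\|$ is the Euclidean norm. An $M\times M$ matrix acts on $\mathbb R^{d_1\times d_2}$ through vectorization.

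## 2 Problem setup

### 2.1 The unconstrained nonconvex estimator

Consider $N$ independent observations

$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma_x),\quad \epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2),$$

and put $\sigma_y^2=\mathbb Ey_i^2>0$. A matrix $Z_i$ is available in place of $X_i$. Define $(\mathcal A\Theta)_i=\langle Z_i,\Theta\rangle/\sqrt N$ and $\bar y=y/\sqrt N$. We use the two error models of [7, 11], with all sources of randomness independent.

(a) *Additive noise.* Here $Z_i=X_i+W_i$ with $W_i\sim\mathcal N(0,\Sigma_w)$. Put $S=\Sigma_w$.

(b) *Missing data.* Each entry is missing with probability $\rho\in(0,1)$. The matrix $Z_i$ is obtained by filling in zeros and dividing by $1-\rho$. Put $S=\rho\,{\rm diag}(\mathcal A^*\mathcal A)$ and $\Sigma_w=\mathbb ES=\frac{\rho}{1-\rho}{\rm diag}(\Sigma_x)$.

In both cases $Z_i$ has covariance $\Sigma_z=\Sigma_x+\Sigma_w$. Fix positive constants such that

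$$\Sigma_x\succeq\sigma_x^2I,\qquad \Sigma_w\succeq\sigma_w^2I,\qquad\Sigma_z\preceq\Lambda^2I.$$

Put $\sigma_z^2=\sigma_x^2+\sigma_w^2$ and define $b_*$ by (1). Write $\|\Theta\|_x^2=\langle\Sigma_x\Theta,\Theta\rangle$, and define $\|\Theta\|_w$ and $\|\Theta\|_z$ likewise. The objective is

$$\Psi(\Theta)=\mathcal L(\Theta)+\sum_jp_\lambda(s_j(\Theta)),\qquad \mathcal L(\Theta)=\tfrac12\|\mathcal A\Theta-\bar y\|^2-\tfrac12\langle S\Theta,\Theta\rangle.$$

Up to an additive constant, this is the objective of [7], now taken on all of $\mathbb R^{d_1\times d_2}$. The Hessian of $\mathcal L$ is $\hat\Gamma=\mathcal A^*\mathcal A-S$, and we write $\hat\Gamma[\Theta]=\langle\hat\Gamma\Theta,\Theta\rangle$.

### 2.2 Regularity conditions

**Assumption 1.** We have $p_\lambda(t)=\lambda^2p(t/\lambda)$ with $\lambda>0$. The function $p$ is concave, nondecreasing and differentiable on $[0,\infty)$, with $p(0)=0$ and $p'(0)=1$, and $p'$ is $\mu$-Lipschitz.

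Put $b=\inf\{t:p'(t)=0\}\in(0,\infty]$. For MCP and SCAD, $b$ is the usual shape parameter, with $\mu=1/b$ and $\mu=1/(b-1)$ respectively.

Following [7, 12], write the penalty as $\mathcal Q(\Theta)+\lambda\|\Theta\|_*$ and put $\bar{\mathcal L}=\mathcal L+\mathcal Q$. By Lewis [6], if $f$ is even, convex and differentiable, then $\sum_jf(s_j(\Theta))$ is convex and differentiable, with gradient $U{\rm diag}(f'(s_j))V^\top$ at $\Theta=U{\rm diag}(s_j)V^\top$. Hence $\mathcal Q$ is differentiable and concave, $\mathcal Q+\frac\mu2\|\cdot\|_F^2$ is convex, and $\|\nabla\mathcal Q(\Theta)\|_F\le\mu\|\Theta\|_F$.

**Definition 1.** The design is *$(\varepsilon,\gamma,\chi)$-regular* if, for all matrices $\Theta,G$ and all $u\in\mathbb R^N$,

$$\big|\|\mathcal A\Theta\|-\|\Theta\|_z\big|\le\varepsilon\|\Theta\|_F+\gamma\|\Theta\|_*,\tag{C1}$$

$$\|u\|\le(\chi/\gamma)\|G\|_{\rm op}+\varepsilon\|\mathcal A^*u-G\|_F,\tag{C2}$$

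$$\|S-\Sigma_w\|_{\rm op}\le\varepsilon.\tag{C3}$$

Condition (C1) is a form of restricted strong convexity and smoothness. Condition (C2) is a robust dual form of the quotient property from compressed sensing [2, 20]. The sharp threshold comes from the fact that isotropic Gaussian designs satisfy both conditions with $\chi$ arbitrarily close to $1$.

**Definition 2.** A matrix $\Theta$ is *stationary* if $-\nabla\bar{\mathcal L}(\Theta)\in\lambda\,\partial\|\Theta\|_*$. It is *stable* if it is stationary and $\hat\Gamma[\Theta]\ge0$.

**Lemma 1.** *Every local minimizer of $\Psi$ is stable. Every stationary point satisfies $\|\nabla\mathcal L(\Theta)\|_{\rm op}\le\lambda$ and*

$$\hat\Gamma[\Theta]+\Pi(\Theta)=\langle\bar y,\mathcal A\Theta\rangle,\qquad \Pi(\Theta):=\sum_js_jp_\lambda'(s_j)\ge0.\tag{2}$$

*Proof.* Stationarity is the first-order necessary condition. For $0<t<1$, concavity of $p$ gives

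$$\Psi((1+t)\Theta)+\Psi((1-t)\Theta)-2\Psi(\Theta)\le t^2\hat\Gamma[\Theta],$$

so a local minimizer is stable.

At a stationary point with compact singular value decomposition $U{\rm diag}(s_j)V^\top$, we have

$$-\nabla\mathcal L(\Theta)=U{\rm diag}(p_\lambda'(s_j))V^\top+W,$$

where $U^\top W=0$, $WV=0$ and $\|W\|_{\rm op}\le\lambda$. Since $0\le p'_\lambda\le\lambda$, the norm bound follows. Pairing with $\Theta$ gives (2). ∎

## 3 Main results

The results of this section are deterministic and hold for every response vector. Throughout the section we assume Assumption 1, that the design is $(\varepsilon,\gamma,\chi)$-regular, and that

$$\alpha:=\sigma_x^2-\mu>0,\qquad b>\chi b_*,\qquad\gamma\le\varepsilon,\qquad\lambda\ge K\gamma\|\bar y\|.\tag{3}$$

Here $\varepsilon$ is chosen sufficiently small and then $K$ sufficiently large, both depending only on $(p,\sigma_x,\sigma_w,\Lambda,\chi)$. Constants $C$ depend on the same quantities, but not on $\varepsilon$ or $K$.

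The next lemma replaces the side constraint. It is the only place where the threshold is used.

**Lemma 2.** *Every stable point satisfies $\|\Theta\|_F+\|\mathcal A\Theta\|\le C\|\bar y\|/\varepsilon$.*

*Proof.* Put $f=\|\Theta\|_F$, $R=\|\mathcal A\Theta\|$ and $a=\|\Theta\|_w\ge\sigma_wf$. Stability and (C3) give $R^2\ge(\sigma_w^2-\varepsilon)f^2$, so $f\le CR$. It therefore suffices to rule out $\|\bar y\|<\varepsilon R$.

Suppose this inequality holds. Both terms on the left of (2) are nonnegative, so both are at most $\varepsilon R^2$. Since $R^2=\hat\Gamma[\Theta]+\langle S\Theta,\Theta\rangle$, we obtain

$$0<R\le Cf,\qquad|R-a|\le C\varepsilon f,\qquad\Pi(\Theta)\le C\varepsilon f^2.$$

Apply (C2) with $u=\bar y-\mathcal A\Theta$ and $G=-\nabla\mathcal L(\Theta)=\mathcal A^*u+S\Theta$. By Lemma 1,

$$\chi\lambda/\gamma\ge a-C\varepsilon f.$$

On the other hand, (C1) gives

$$\gamma\|\Theta\|_*\ge\|\Theta\|_z-a-C\varepsilon f.$$

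Both right-hand sides are positive for small $\varepsilon$, because $\|\Theta\|_z-a\ge\sigma_x^2f/(2\Lambda)$. The function

$$(a,x)\mapsto a\big(\sqrt{a^2+x^2}-a\big)=\frac{x^2}{1+\sqrt{1+x^2/a^2}}$$

increases in each variable. Multiplying the two inequalities, and using $a\ge\sigma_wf$ and $\|\Theta\|_x\ge\sigma_xf$, we get

$$\lambda\|\Theta\|_*\ge\Big(\frac1{\chi b_*}-C\varepsilon\Big)f^2.\tag{4}$$

Now fix $b'\in(\chi b_*,b)$, so that $p'(b')>0$. Considering $s\ge b'\lambda$ and $s<b'\lambda$ separately shows that

$$\lambda s\le s^2/b'+sp_\lambda'(s)/p'(b')\qquad(s\ge0).$$

Summing over the singular values gives $\lambda\|\Theta\|_*\le(1/b'+C\varepsilon)f^2$. This contradicts (4) for small $\varepsilon$. ∎

We need some further notation. Put

$$k=\lfloor\varepsilon^2/\gamma^2\rfloor,\qquad v=\Lambda^2,\qquad R_0=\frac{\lambda\sqrt k}{2v}\ge\frac{K\varepsilon\|\bar y\|}{3v},$$

$$\mathcal K=\{\Theta:{\rm rank}\,\Theta\le k,\ \|\Theta\|_F\le R_0\}.$$

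On matrices of rank at most $4k$, the right side of (C1) is at most $3\varepsilon\|\Theta\|_F$. By (C3) and polarization, all $A,B$ of rank at most $2k$ therefore satisfy

$$|\langle(\hat\Gamma-\Sigma_x)A,B\rangle|\le\tfrac\alpha2\|A\|_F\|B\|_F,\qquad\|\mathcal AB\|\le2\Lambda\|B\|_F.\tag{5}$$

In particular,

$$\hat\Gamma[B]-\mu\|B\|_F^2\ge\tfrac\alpha2\|B\|_F^2\qquad({\rm rank}\,B\le2k).\tag{6}$$

Define the norm

$$\|Y\|_\circ=\Big(\sum_{j\le2k}s_j(Y)^2\Big)^{1/2}=\max\{\langle Y,B\rangle:{\rm rank}\,B\le2k,\ \|B\|_F=1\}.$$

By (5), $\|\mathcal A^*u\|_\circ\le2\Lambda\|u\|$. Let $\mathcal D$ denote soft thresholding of singular values at level $\lambda/v$, and put $H(\Theta)=\Theta-v^{-1}\nabla\bar{\mathcal L}(\Theta)$. The stationary points are exactly the fixed points of $\mathcal T=\mathcal D\circ H$. Counting large singular values, in the spirit of [14], gives

$$\|Y\|_\circ\le R_0\quad\Longrightarrow\quad s_{k+1}(Y)\le\frac{\lambda}{2v}\ \text{ and }\ \mathcal D(Y)\in\mathcal K.\tag{7}$$

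### 3.1 Statistical recovery bounds

**Theorem 1.** *Every stable point $\tilde\Theta$, and hence every local minimizer of $\Psi$, belongs to $\mathcal K$. Moreover, suppose $\bar\Theta$ has rank $r\le k$ and $\nabla\mathcal L(\bar\Theta)=E+B$ with $\|E\|_{\rm op}\le\lambda$. Then*

$$\|\tilde\Theta-\bar\Theta\|_F\le\frac2\alpha\big(3\sqrt r\,\lambda+\|B\|_F\big).$$

*Proof.* By Lemma 2,

$$\|H(\tilde\Theta)\|_\circ\le C\|\tilde\Theta\|_F+\frac{2\Lambda}v\|\mathcal A\tilde\Theta-\bar y\|\le C\|\bar y\|/\varepsilon\le R_0$$

for large $K$. Thus $\tilde\Theta=\mathcal T(\tilde\Theta)\in\mathcal K$ by (7).

Let $\bar\Theta=U{\rm diag}(\bar s_j)V^\top$ be a compact singular value decomposition, and put $E_\perp=(I-UU^\top)E(I-VV^\top)$. Then $\bar W=\lambda UV^\top-E_\perp$ belongs to $\lambda\,\partial\|\bar\Theta\|_*$, and

$$\nabla\bar{\mathcal L}(\bar\Theta)+\bar W=B+(E-E_\perp)+U{\rm diag}(p'_\lambda(\bar s_j))V^\top.$$

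This matrix has Frobenius norm at most $\|B\|_F+3\sqrt r\lambda$. The matrix $\Delta=\bar\Theta-\tilde\Theta$ has rank at most $2k$. Monotonicity of the subdifferential and (6) give

$$\langle\nabla\bar{\mathcal L}(\bar\Theta)+\bar W,\Delta\rangle\ge\langle\nabla\bar{\mathcal L}(\bar\Theta)-\nabla\bar{\mathcal L}(\tilde\Theta),\Delta\rangle\ge\tfrac\alpha2\|\Delta\|_F^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 Uniqueness and computational convergence rates

The iteration $\Theta^{t+1}=\mathcal T(\Theta^t)$ is the proximal gradient method of [7, 12] with the projection omitted.

**Theorem 2.** *There is exactly one stable point $\hat\Theta$. It is a strict local minimizer, and hence the only local minimizer of $\Psi$. The iterates started at $\Theta^0=0$ have rank at most $k$ and satisfy*

$$\|\Theta^t-\hat\Theta\|_F\le\kappa^t\|\hat\Theta\|_F,\qquad\kappa=1-\frac{\alpha}{2v}.$$

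**Remark 1.** (i) Every other stationary point has $\hat\Gamma[\Theta]<0$. The function $t\mapsto\Psi(t\Theta)$ is then strictly concave on $[0,\infty)$, and by (2) it is maximal at $t=1$. Consequently, any stationary point with $\Psi(\Theta)\le\Psi(0)$ equals $\hat\Theta$, whichever algorithm produced it.

(ii) The convergence is to $\hat\Theta$ itself, whereas the bounds in [7, 12] stop at the statistical tolerance. The starting point matters, since $\Psi$ is unbounded below when $N<M$.

*Proof of Theorem 2.* Put

$$\varphi(\Theta)=\tfrac12\|\Theta\|_F^2-v^{-1}\big(\tfrac12\|\Theta\|_x^2+\mathcal Q(\Theta)\big).$$

Both $\varphi$ and $\frac12(1-\alpha/v)\|\cdot\|_F^2-\varphi$ are convex, so $\nabla\varphi$ is $(1-\alpha/v)$-Lipschitz [16, Theorem 2.1.5]. Since

$$H(\Theta)=\nabla\varphi(\Theta)-v^{-1}(\hat\Gamma-\Sigma_x)\Theta+v^{-1}\mathcal A^*\bar y,$$

inequality (5) gives

$$\|H(\Theta)-H(\Theta')\|_\circ\le\kappa\|\Theta-\Theta'\|_F\qquad(\Theta,\Theta'\in\mathcal K).$$

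For large $K$ we also have $\|H(0)\|_\circ\le2\Lambda\|\bar y\|/v\le(1-\kappa)R_0$. Hence $\|H(\Theta)\|_\circ\le R_0$ on $\mathcal K$, and $\mathcal T(\mathcal K)\subseteq\mathcal K$ by (7).

For $\Theta,\Theta'\in\mathcal K$, the matrix $B=\mathcal T(\Theta)-\mathcal T(\Theta')$ has rank at most $2k$. The proximal map $\mathcal D$ is firmly nonexpansive, so

$$\|B\|_F^2\le\langle B,H(\Theta)-H(\Theta')\rangle\le\kappa\|B\|_F\|\Theta-\Theta'\|_F.$$

Thus $\mathcal T$ is a contraction of the closed set $\mathcal K$. It has a unique fixed point $\hat\Theta$ there, and the convergence rate follows. This point is stable by (6). By Theorem 1 it is the only stable point.

It remains to prove local minimality in the full space. Put $W=-\nabla\bar{\mathcal L}(\hat\Theta)=v(H(\hat\Theta)-\hat\Theta)$. Then $\langle W,\hat\Theta\rangle=\lambda\|\hat\Theta\|_*$ and $s_j(W)=\min\{\lambda,vs_j(H(\hat\Theta))\}$. By (7), $s_j(W)\le\lambda/2$ for $j>k$.

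Given $\Theta=\hat\Theta+\Delta$, let $E$ be $\Theta$ minus a best rank-$k$ approximation of $\Theta$. Then $\|E\|_F\le\|\Delta\|_F$ and ${\rm rank}(\Delta-E)\le2k$. By (6) and von Neumann's trace inequality,

$$\begin{aligned}\Psi(\Theta)-\Psi(\hat\Theta)&\ge\tfrac12\big(\hat\Gamma[\Delta]-\mu\|\Delta\|_F^2\big)+\lambda\|\Theta\|_*-\langle W,\Theta\rangle\\&\ge\tfrac\alpha4\|\Delta-E\|_F^2-\tfrac32(\|\hat\Gamma\|_{\rm op}+\mu)\|\Delta\|_F\|E\|_F+\tfrac\lambda2\|E\|_*.\end{aligned}$$

This is positive for all sufficiently small $\Delta\ne0$. ∎

## 4 Errors-in-variables matrix regression

Put $\gamma_N=(\sqrt{d_1}+\sqrt{d_2})/\sqrt N$. We work in the high-dimensional regime

$$d_2/c\le N\le c\,d_1d_2,\tag{8}$$

where $c$ is a small constant. Note that (8) forces $d_1\ge c^{-2}$. Constants below do not depend on the dimensions, $\Theta^*$ or $\sigma_\epsilon$. Standard concentration inequalities and net bounds are used as in [19].

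### 4.1 Uniqueness above the threshold

For a compact set $\mathcal S\subset\mathbb R^M$, let $\ell(\mathcal S)=\mathbb E\max_{s\in\mathcal S}\langle g,s\rangle$, where $g$ is standard Gaussian. Let $\mathcal G$ be an $N\times M$ standard Gaussian matrix. By Gordon's inequalities [4, 5] and Gaussian concentration, each of the following holds with probability at least $1-2e^{-x^2/2}$:

$$\max_{s\in\mathcal S}\big|\|\mathcal Gs\|-\sqrt N\big|\le\ell(\mathcal S)+1+x\qquad\text{if }\|s\|=1\text{ on }\mathcal S,\tag{9}$$

$$\min_{\|u\|=1}\max_{s\in\mathcal S}u^\top\mathcal Gs\ge\ell(\mathcal S)-R(\sqrt N+x)\qquad\text{if }\|s\|\le R\text{ on }\mathcal S.\tag{10}$$

If $\mathcal G$ instead has independent isotropic rows of sub-Gaussian norm at most $L$, then (9) holds with its right side multiplied by an absolute constant times $L^2$ [9].

**Proposition 1.** *In the additive noise case, fix $\varepsilon>0$ and $\chi>\Lambda/\sigma_z$. If (8) holds with $c$ sufficiently small, the design is $(\varepsilon,\Lambda\gamma_N,\chi)$-regular with probability at least $1-Ce^{-c'N}$. Condition (C1) does not require the upper bound on $N$.*

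*Proof.* Condition (C3) is trivial. Put $\gamma=\Lambda\gamma_N$, and let $G_0$ be a $d_1\times d_2$ standard Gaussian matrix. By Jensen's inequality, every norm $\phi$ satisfies

$$\sigma_z\,\mathbb E\phi(G_0)\le\mathbb E\phi(Z_1)\le\Lambda\,\mathbb E\phi(G_0).$$

In particular, $\mathbb E\|Z_1\|_{\rm op}\le\gamma\sqrt N$.

For (C1), put $\delta=\varepsilon/(3\Lambda)$ and

$$\mathcal S_j=\{\Sigma_z^{1/2}\Theta:\|\Theta\|_z=1,\ \gamma\|\Theta\|_*\le j\delta\}.$$

Then $\ell(\mathcal S_j)\le j\delta\sqrt N$, and the sets with $j\le C\sqrt N$ exhaust the sphere. Apply (9) with $x=\delta\sqrt N$ to each nonempty one. For $\|\Theta\|_z=1$, the choice $j=\lceil\gamma\|\Theta\|_*/\delta\rceil$ gives $|\|\mathcal A\Theta\|-1|\le\gamma\|\Theta\|_*+3\delta$. This proves (C1).

For (C2), choose $\eta>0$ with $(1-2\eta)\sigma_z\ge\Lambda/\chi$. Consider the norm $\phi(Y)=m^{-1}\sum_{j\le m}s_j(Y)$, where $m=\lceil\beta d_1\rceil$. For a sufficiently small $\beta>0$ and all sufficiently large $d_1$,

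$$\mathbb E\phi(G_0)\ge(1-\eta)(\sqrt{d_1}+\sqrt{d_2}).$$

Indeed, otherwise this fails along a sequence with $d_1\to\infty$, $m/d_1\to0$ and $d_1/d_2\to\zeta\in[0,1]$. The spectral distribution of $G_0G_0^\top/d_2$ converges to the Marchenko–Pastur law [1], which is the point mass at $1$ when $\zeta=0$. This law charges every neighborhood of $(1+\sqrt\zeta)^2$. Hence $s_m(G_0)\ge(1-o_P(1))(\sqrt{d_1}+\sqrt{d_2})$, a contradiction.

Since $\phi\le\|\cdot\|_F/\sqrt m$, the image under $\Sigma_z^{1/2}$ of the dual unit ball of $\phi$ has radius at most $\Lambda/\sqrt m$. Applying (10) to this set with $x=\sqrt N$ gives, for all $u$,

$$\phi(\mathcal A^*u)\ge\big((1-\eta)\sigma_z\gamma_N-2\Lambda/\sqrt m\big)\|u\|\ge(\gamma/\chi)\|u\|.$$

The last step uses $\gamma_N\sqrt m\ge\sqrt{\beta/c}$ with $c$ small. Finally,

$$\phi(\mathcal A^*u)\le\|G\|_{\rm op}+\|\mathcal A^*u-G\|_F/\sqrt m,$$

and $\chi/(\gamma\sqrt m)\le\varepsilon$ for small $c$. ∎

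**Proposition 2.** *In the missing data case, put $\chi_{\rm mis}=C_0(\Lambda/\sigma_x)^3(1-\rho)^{-2}$, where $C_0$ is a sufficiently large absolute constant. Fix $\varepsilon>0$. If (8) holds with $c$ sufficiently small, the design is $(\varepsilon,\sigma_x\chi_{\rm mis}\gamma_N/8,\chi_{\rm mis})$-regular with probability at least $1-Ce^{-c'N}$.*

*Proof.* Given the missingness pattern, $Z_i$ is centered Gaussian with covariance at most $\Lambda^2(1-\rho)^{-2}I$. So $\Sigma_z^{-1/2}Z_i$ is isotropic, with sub-Gaussian norm at most an absolute constant times $\Lambda/((1-\rho)\sigma_x)$. The preceding proof of (C1) then applies with the sub-Gaussian version of (9), taking $x$ to be a small multiple of $\sqrt N$. Condition (C3) follows from Bernstein's inequality and a union bound over the $M\le N^2$ diagonal entries.

For (C2), note that with probability at least $1-Ne^{-c'M}$, every sample has at least $(1-\rho)M/2$ observed entries. Condition on such a pattern. For a unit vector $u$, the covariance of the Gaussian matrix $\sum_iu_iZ_i$ has bounded operator norm and trace at least $\sigma_x^2M/2$. Its Frobenius norm therefore lies in $[\sigma_x\sqrt M/2,\,C\sqrt M]$ with probability at least $1-2e^{-c'M}$.

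Since $N\le cM$, a union bound over a net of size $e^{CN}$ yields $\|\mathcal A^*u\|_F\ge(\sigma_x/4)\sqrt{M/N}\,\|u\|$ for all $u$. Using $\|G\|_F\le\sqrt{d_1}\|G\|_{\rm op}$ and $\gamma_N\le2\sqrt{d_2/N}$, we obtain

$$\|u\|\le\frac8{\sigma_x\gamma_N}\|G\|_{\rm op}+\frac{4\sqrt c}{\sigma_x}\|\mathcal A^*u-G\|_F.$$

This is (C2) for small $c$. ∎

**Theorem 3.** *Let Assumption 1 hold with $\mu<\sigma_x^2$. Suppose $b>(\Lambda/\sigma_z)b_*$ in the additive noise case, or $b>\chi_{\rm mis}b_*$ in the missing data case. There are constants $c,C,K_1$ with the following property.*

*If (8) holds and $\lambda\ge K_1\sigma_y\gamma_N$, then with probability at least $1-Ce^{-d_2}$ the conclusions of Theorem 2 hold, and the unique local minimizer satisfies*

$$\|\hat\Theta-\Theta^*\|_F^2\le C\sum_j\min\{s_j(\Theta^*)^2,\lambda^2\}.\tag{11}$$

*Proof.* We have $\|\bar y\|\le2\sigma_y$ with probability at least $1-e^{-N/2}$. Propositions 1 and 2 then give regularity and (3), for small $c$ and large $K_1$.

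Let $\bar\Theta$ retain the $r$ singular values of $\Theta^*$ that exceed $\lambda$. Since $\|\Theta^*\|_F\le\sigma_y/\sigma_x$, we have $r\le(\sigma_xK_1\gamma_N)^{-2}\le k$. Put

$$B=\mathbb E\nabla\mathcal L(\bar\Theta)=\Sigma_x(\bar\Theta-\Theta^*),\qquad E=\nabla\mathcal L(\bar\Theta)-B.$$

For a rank-one matrix $Y$ with $\|Y\|_F=1$, the variable $\langle E,Y\rangle$ is an average of $N$ independent centered variables of sub-exponential norm at most $C\sigma_y$. For the diagonal correction in the missing data case, this uses $\sum_{j,l}|\bar\Theta_{jl}Y_{jl}|\le\|\bar\Theta\|_F$.

Bernstein's inequality and $1/4$-nets of the two unit spheres give $\|E\|_{\rm op}\le C\sigma_y\gamma_N\le\lambda$ with probability at least $1-2e^{-d_2}$. Theorem 1 now yields (11). ∎

**Remark 2.** (i) For isotropic additive noise, $\Lambda=\sigma_z$ and the condition on $b$ is exactly $b>b_*$. This implies $\mu<\sigma_x^2$ for MCP, and also for SCAD when $\sigma_x=1$. For missing data one may take $\sigma_w^2=\rho\sigma_x^2/(1-\rho)$, which gives $b_*=(1+\rho^{-1/2})/\sigma_x^2$.

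(ii) No assumption on $\Theta^*$ is needed for uniqueness. If $\sum_js_j(\Theta^*)^q\le R_q$ with $0<q\le2$, the bound (11) is at most $CR_q\lambda^{2-q}$. For rank $r$ and $\lambda=K_1\sigma_y\gamma_N$, it is of order $\sigma_y^2rd_2/N$. This is the clean-covariate rate [2] with $\sigma_y$ in place of $\sigma_\epsilon$.

(iii) The scale $\gamma_N$ exceeds the gradient bound $\sqrt{\log M/N}$ stated in [7, Proposition 1(ii)]. The proof given there identifies the operator norm with the largest absolute entry, so we do not use that bound.

### 4.2 Spurious local minimizers below the threshold

**Theorem 4.** *Consider additive noise with $\Sigma_x=\sigma_x^2I$ and $\Sigma_w=\sigma_w^2I$, and let Assumption 1 hold with $b<b_*$. There are constants $K_0,c_0>0$ with the following property. Fix $K\ge K_0$, put $\lambda=K\sigma_y\gamma_N$, and take any sequence of problems with*

$$d_1/d_2\to0,\qquad(1+{\rm rank}\,\Theta^*)\,d_2/N\to0,\qquad N\le d_1d_2.\tag{12}$$

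*With probability tending to one, $\Psi$ has a local minimizer $\tilde\Theta$ with*

$${\rm rank}\,\tilde\Theta\ge c_0N/d_2,\qquad\|\tilde\Theta-\Theta^*\|_F\ge c_0K\sigma_y.$$

**Remark 3.** (i) Conditions (8) and (12) are compatible. So the constant $b_*$ in Theorem 3 cannot be lowered, at any noise level.

(ii) Below the threshold, no constant-factor increase of $\lambda$ removes the spurious minimizers.

We will obtain $\tilde\Theta$ by minimizing $\mathcal L$ over matrices of a suitable rank. The rank must be such that removing a singular value is expensive, while adding one gains little.

Replacing $(Z,y,\Theta)$ by $(Z/\sigma_z,\,y/\sigma_y,\,\sigma_z\Theta/\sigma_y)$ multiplies both $b$ and $b_*$ by $\sigma_z^2$ and divides $K$ by $\sigma_z$. We may therefore assume $\sigma_z=\sigma_y=1$. Put $w=\sigma_w^2$, $n=N/d_2$ and $T=(1-w)\Theta^*$. Gaussian conditioning gives

$$\bar y=\mathcal AT+h,\qquad h\sim\mathcal N(0,\nu^2I/N)\text{ independent of }\mathcal A,\qquad\nu^2=1-\|T\|_F^2\ge w.$$

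By passing to subsequences, we may assume that $\|T\|_F^2$ converges to some $\xi\in[0,1-w]$.

For $0<t<t_c:=(1-\sqrt w)^2$, define

$$\theta(t)=\tfrac12\Big(1-w-t+\sqrt{(t_c-t)\big((1+\sqrt w)^2-t\big)}\Big).$$

The Marchenko–Pastur law ${\rm MP}_t$ of ratio $t$ is supported to the right of $w$. The formula for its Stieltjes transform [1] reads

$$\int\frac{d\,{\rm MP}_t(x)}{x-w}=\frac1\theta,\qquad1-t-\frac{tw}\theta=\theta+w.\tag{13}$$

As $t\uparrow t_c$, the function $\theta$ decreases to $\sqrt w-w=1/b_*$, and $\theta'\to-\infty$. Put

$$F(t)=(1-\xi)(\theta+w)-\xi(w+w^2/\theta),\qquad F_j=\inf_{{\rm rank}\,\Theta\le j}2\mathcal L(\Theta).$$

**Lemma 3.** *Let $I\subset(0,t_c)$ be a compact interval. With probability tending to one, the following hold uniformly over integers $j$ with $j/n\in I$.*

*(i) The infimum $F_j$ is attained, and $F_j=F(j/n)+o(1)$.*

*(ii) For every orthogonal projection $P$ of rank $j$ on $\mathbb R^{d_1}$, and every rank-one $E$ with $\|E\|_F=1$ and $PE=0$,*

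$$\min_{\Delta=P\Delta}\hat\Gamma[E-\Delta]=\theta(j/n)+o(1).$$

*Proof.* We have $\gamma_N\sqrt j=\sqrt{j/n}+o(1)$, which stays below $1-\sqrt w$ by a fixed margin. Condition (C1) with a small $\varepsilon$ therefore gives a constant $c_1>0$ such that, with probability tending to one,

$$\hat\Gamma[\Delta]\ge c_1\|\Delta\|_F^2,\qquad\|\mathcal A\Delta\|\le2\|\Delta\|_F\qquad({\rm rank}\,\Delta\le n\max I).\tag{14}$$

In particular, the minima exist. Define

$$V_P(z)=\min_{\Delta=P\Delta}\big\{\|z-\mathcal A\Delta\|^2-w\|\Delta\|_F^2\big\}.$$

First fix $P$ and put $t=j/n$. The restriction of $\mathcal A$ to $\{\Delta=P\Delta\}$ is an $N\times tN$ matrix $A$ with independent $\mathcal N(0,1/N)$ entries. Let $z=A\beta+g$, where $\beta$ is deterministic, $g\sim\mathcal N(0,\tau^2I/N)$ is independent of $A$, and $\|\beta\|,\tau\le1$. With $J=(A^\top A-wI)^{-1}$, completing the square gives

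$$V_P(z)=\|g\|^2-w\|\beta\|^2-(A^\top g+w\beta)^\top J(A^\top g+w\beta).$$

For each fixed $\delta>0$, the following statements hold outside an event of probability $Ce^{-c_\delta N}$, uniformly in $t\in I$.

- By (9), the spectrum of $A^\top A$ lies in a fixed compact subset of $(w,\infty)$.
- By (13) and Gaussian concentration of Lipschitz functions of the singular values, $(tN)^{-1}{\rm tr}\,J$ is within $\delta$ of $1/\theta$.
- By rotation invariance and concentration on the sphere, $\beta^\top J\beta$ is within $2\delta$ of $\|\beta\|^2/\theta$.
- By Gaussian and Bernstein tail bounds given $A$, the quantities $\|g\|^2$, $\beta^\top JA^\top g$ and $g^\top AJA^\top g$ are within $\delta$ of their conditional means. These means are $\tau^2$, $0$ and $\tau^2(t+wN^{-1}{\rm tr}\,J)$.

Together with (13), these statements give

$$V_P(z)=\tau^2(\theta+w)-\|\beta\|^2(w+w^2/\theta)+O(\delta).$$

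Taking $z=\bar y$ and $z=\mathcal AE$, we obtain

$$\begin{aligned}V_P(\bar y)&=(\nu^2+\|T-PT\|_F^2)(\theta+w)-\|PT\|_F^2(w+w^2/\theta)+O(\delta),\\ V_P(\mathcal AE)&=\theta+w+O(\delta).\end{aligned}\tag{15}$$

To make (15) uniform, write $P=UU^\top$, $E=e_1e_2^\top$ and $\Delta=UY$, where $[U,e_1]$ has orthonormal columns and $\|e_2\|=1$. On the event that (14) holds and $\|\bar y\|\le2$, the minimizing $Y$ has bounded Frobenius norm. On the same event,

$$\|\mathcal A((U-U')Y)\|\le2\|U-U'\|_{\rm op}\|Y\|_F.$$

Hence the left sides and main terms in (15) are Lipschitz in $(U,e_1,e_2)$ for the operator norm, with a dimension-free constant.

These parameters have a $\delta$-net of size $(C/\delta)^{(j+1)d_1+d_2}$, which is $e^{o(N)}$ by (12). A union bound over the net and over $j$ proves (15) for all $P$ and $E$ simultaneously.

Finally, $F_j=\min_PV_P(\bar y)$. The main term in (15) is smallest when $PT=T$, which is possible because ${\rm rank}\,T=o(n)$. Since $\delta$ is arbitrary, (i) follows. The minimum in (ii) equals $V_P(\mathcal AE)-w$, which proves (ii). ∎

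*Proof of Theorem 4.* **Step 1: choice of the rank.** Fix $\bar\theta\in(1/b_*,1/b)$, and choose $t_0\in(0,t_c)$ with $\theta(t_0)<\bar\theta$. The function

$$-F'(t)=|\theta'(t)|\big(1-\xi+\xi w^2/\theta(t)^2\big)$$

is continuous and tends to infinity as $t\uparrow t_c$. Its value at $t_0$ is bounded independently of $\xi$. For $K_0$ sufficiently large, there is therefore $t_1\in(t_0,t_c)$ with $-F'(t_1)=bK^2$. Apply Lemma 3 on a compact interval $I\subset(t_0,t_c)$ containing $t_1$ in its interior.

Put

$$D_j=F_{j-1}-F_j,\qquad a_-=\bar\theta b^2\lambda^2,\qquad a_+=\lambda^2/\bar\theta.$$

Note that $\bar\theta b^2<b<1/\bar\theta$ and $n\lambda^2\to K^2$. Take a sufficiently small fixed $\eta>0$. By telescoping and Lemma 3(i), the average of $D_j$ over $j/n\in(t_1-\eta,t_1]$ eventually lies in $(a_-,a_+)$. The same holds for the average over $j/n\in(t_1,t_1+\eta]$.

Choose $j_0$ in the first range with $D_{j_0}>a_-$. Let $j\ge j_0$ be the first index with $D_{j+1}<a_+$. The second average ensures that such an index exists with $(j+1)/n\le t_1+\eta$. Either $j=j_0$ or $D_j\ge a_+$, so in both cases

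$$D_j>\bar\theta b^2\lambda^2,\qquad D_{j+1}<\lambda^2/\bar\theta.\tag{16}$$

Let $\tilde\Theta$ attain $F_j$. Its rank is exactly $j$, because $D_j>0$. Let $P$ be the projection onto its column space, and put $G=\nabla\mathcal L(\tilde\Theta)$. Optimality on $\{\Delta=P\Delta\}$ gives $PG=0$.

**Step 2: $s_j(\tilde\Theta)>b\lambda$.** Let $s_jE$ be the last nonzero term in the singular value decomposition of $\tilde\Theta$. Let $P'$ be the projection onto the first $j-1$ left singular vectors. Lemma 3(ii) provides $\Delta=P'\Delta$ with $\hat\Gamma[E-\Delta]\le\bar\theta$.

The matrix $\tilde\Theta-s_j(E-\Delta)$ has rank at most $j-1$, and $\langle G,E-\Delta\rangle=0$. Thus $F_{j-1}\le F_j+\bar\theta s_j^2$, and (16) gives $s_j>b\lambda$.

**Step 3: $\|G\|_{\rm op}<\lambda$.** If $G\ne0$, let $E$ be the outer product of its leading singular vectors, so that $PE=0$. Lemma 3(ii) provides $\Delta=P\Delta$ with $\hat\Gamma[E-\Delta]\le\bar\theta$. For every real $\tau$, the matrix $\tilde\Theta-\tau(E-\Delta)$ has rank at most $j+1$. Hence

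$$F_{j+1}\le F_j-2\tau\|G\|_{\rm op}+\tau^2\bar\theta.$$

Optimizing over $\tau$ gives $D_{j+1}\ge\|G\|_{\rm op}^2/\bar\theta$. The claim follows from (16).

**Step 4: local minimality.** Keep the data fixed and let $\Theta\to\tilde\Theta$. Write $\Theta=\Theta'+E$, where $\Theta'$ is the best rank-$j$ approximation of $\Theta$.

By Step 2, the leading $j$ singular values remain where $p_\lambda$ is constant. The penalty of $\Theta$ therefore exceeds that of $\tilde\Theta$ by $(\lambda-o(1))\|E\|_*$. Also,

$$\mathcal L(\Theta)=\mathcal L(\Theta')+\langle\nabla\mathcal L(\Theta'+E/2),E\rangle\ge\mathcal L(\tilde\Theta)-(\|G\|_{\rm op}+o(1))\|E\|_*.$$

By Step 3, $\Psi(\Theta)\ge\Psi(\tilde\Theta)$ in a neighborhood of $\tilde\Theta$.

Finally, $j\ge t_0n$, and for large $N$ the Eckart–Young theorem gives

$$\|\tilde\Theta-\Theta^*\|_F^2\ge(j-{\rm rank}\,\Theta^*)\,b^2\lambda^2\ge\tfrac12t_0b^2K^2.$$

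This completes the proof. ∎

## 5 Conclusion

The negative curvature introduced by the bias correction can eliminate every spurious local minimizer of a bounded spectral penalty. For isotropic additive noise this happens when $b>b_*$, for matrices of any shape in the regime (8). The unique local minimizer is then accurate and can be computed without a side constraint. For $b<b_*$, uniqueness fails on wide matrices.

Two questions remain. Sharpness is proved only as $d_1/d_2\to0$, so the exact threshold at a fixed aspect ratio, including the square case, could be smaller than $b_*$. For missing data and anisotropic covariances, we have proved sufficient conditions but no matching lower bounds.
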